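# Nearly Optimal $k$-Bit Delay Decodable Codes: Doubly Exponential Size and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-bit delay decodable code-tuple compresses an i.i.d. source with several code tables and lets the decoder look $k$ bits ahead. The known numbers of tables that suffice for optimality are doubly exponential in $k$. We show that, in the worst case, this growth remains when an exponentially small loss is allowed. For every large $k$ there is a source on $2^{O(k)}$ symbols for which every $k$-bit delay decodable code-tuple within $2^{-4k}$ bits of the optimal average codeword length has $2^{2^{\Omega(k)}}$ tables, even if symmetric tables are counted once. We also prove that approximating the optimal average codeword length within $2^{-4k}$ is PSPACE-complete when $k$ is part of the input and $2^k$ is at most the alphabet size. In contrast, for every source on $n$ symbols, $n2^{5k}$ tables suffice to match any $k$-bit delay decodable code-tuple once the delay is raised to $2k$.

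## I. Introduction

Among codes with one table, Huffman codes [1] minimize the average codeword length. A $k$-bit delay decodable code-tuple [2], [3] can do better by switching between tables and letting the decoder read $k$ bits past each codeword. The optimal codes are understood for $k\le2$. They are Huffman codes for $k=1$ [2], and AIFV codes [4], which have two tables, for $k=2$ [5].

For general $k$, Hashimoto and Iwata showed that $2^{2^k}$ tables suffice [3]. They then identified tables that differ by a symmetry of the binary tree. The resulting reduced code-tuples (RCTs) need at most about $2\cdot1.346^{2^k}$ tables [6]. The purpose of these bounds is to make optimal codes small enough to construct and use. One would like the size and the construction time to be polynomial in $2^k$ and the alphabet size $n$, at least when a loss of $2^{-O(k)}$ bits per symbol is tolerated.

We show that no such bound on the size exists, and that the underlying optimization problem is PSPACE-complete.

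### A. Contributions and Organization

- For every large $k$, some source with $n=2^{O(k)}$ requires $2^{2^{\Omega(k)}}$ tables to come within $2^{-4k}$ of the optimum. This also holds for RCTs (Theorem 1).
- Approximating the optimum within $2^{-4k}$, for inputs with $2^k\le n$, is PSPACE-complete (Theorem 2).
- For every source, doubling the delay reduces the sufficient number of tables to $n2^{5k}$ with no loss in length (Theorem 3).

The sources in the first two results depend on $k$. We claim no lower bound for a fixed source or a fixed alphabet.

Section II gives the definitions and a geometric description of code-tuples. Section III presents the results and the construction, and Section IV concludes. Most proofs are in the appendices, and Appendix I lists the notation.

### B. Related Work

AIFV-$m$ codes [7] form a restricted class with $m$ tables and $m$ bits of delay. Algorithms for them include [8] and [9]. Sugiura et al. [10], [11] describe general bounded-delay codes by modes and expanded codewords, and construct them by integer programming. Lemma 1 below is essentially their description. The closest results are the upper bounds of [3] and [6]. We know of no published doubly exponential lower bound or hardness result for code-tuples.

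Several of our tools are standard. Writing constraints into the digits of item sizes comes from hardness proofs for partition problems [12]. Our light and heavy tokens resemble the edges of constraint logic [13]. Interactive proofs [14] were used for the inapproximability of stochastic problems in [15]. Theorem 3 chooses representatives of least potential, as in [3] and [6].

## II. Preliminaries

Let $\mu$ be an i.i.d. source on an alphabet $\mathcal S$ of $n\ge2$ symbols with positive probabilities, and let $H$ be its entropy in bits. Let $k\ge1$ and $K=2^k$. We write $\preceq$ and $\prec$ for "prefix" and "proper prefix", and $\lambda$ for the empty sequence.

### A. Code-Tuples

**Definition 1** ([2], [3]). A *code-tuple* $F$ has finitely many tables. In table $i$, the symbol $s$ is encoded as $f_i(s)\in\{0,1\}^*$, and the next table is $\tau_i(s)$. The extensions of these maps to sequences are $f_i^*$ and $\tau_i^*$.

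Let $A_i$ be the set of $\mathbf c\in\{0,1\}^k$ with $\mathbf c\preceq f_i^*(\mathbf x)$ for some $\mathbf x$. Let $\bar A_i(\mathbf b)$ be the set of $\mathbf c\in\{0,1\}^k$ with $\mathbf{bc}\preceq f_i^*(\mathbf x)$ for some $\mathbf x$ such that $\mathbf b\prec f_i(x_1)$.

The code-tuple is *extendable* if no $A_i$ is empty. It is *$k$-bit delay decodable* if, for all $i$ and $s\ne s'$,

- (a) $A_{\tau_i(s)}\cap\bar A_i(f_i(s))=\emptyset$;
- (b) $A_{\tau_i(s)}\cap A_{\tau_i(s')}=\emptyset$ whenever $f_i(s)=f_i(s')$.

It is *regular* if the Markov chain of tables has a unique stationary distribution $\pi$. In that case $L(F)=\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$.

Let $\mathscr F_k$ be the set of regular, extendable, $k$-bit delay decodable code-tuples, and let $L_k^*(\mu)=\inf_{F\in\mathscr F_k}L(F)$. We use the following known facts, in which $[\cdot]_k$ takes prefixes of length $k$.

- (F1) $A_i=\bigcup_s[f_i(s)A_{\tau_i(s)}]_k$ and $\bar A_i(\mathbf b)=\bigcup_{s:\,\mathbf b\prec f_i(s)}[\mathbf b^{-1}f_i(s)A_{\tau_i(s)}]_k$ [6, Lemma 2].
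- (F2) The restriction of a code-tuple to a minimal non-empty set of tables closed under $\tau$ is regular [6, Lemma 5].
- (F3) For regular $F$ there are reals $\chi_i$ with $L(F)+\chi_i=\sum_s\mu(s)(|f_i(s)|+\chi_{\tau_i(s)})$ for all $i$ [3, Lemma 14].
- (F4) Every compliant, regular, extendable, $k$-bit delay decodable RCT expands to some $F\in\mathscr F_k$ of the same average length. Each $f_i$ is a table of the RCT followed by a bijection of $\{0,1\}^*$ that preserves lengths and prefix relations [6, Theorem 2(ii) and its proof].

### B. Shapes and Packings

We identify a binary string with its dyadic subinterval of $[0,1)$, called a *block*. Strings of length $k$ are *cells*. A *shape* is a non-empty union of cells, and $|B|$ is the number of cells of a shape $B$.

A *packing* of $B$ assigns to each $s$ a block $f(s)$, its *frame*, and a shape $B_s$. It is required that the *regions* $f(s)B_s$ be disjoint subsets of $B$. A region is thus a scaled copy of a shape inside its frame.

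**Lemma 1.**

1. If $F\in\mathscr F_k$, then $(f_i(s),A_{\tau_i(s)})_s$ is a packing of $A_i$ for each $i$.
2. If there are shapes $B_i$ such that $(f_i(s),B_{\tau_i(s)})_s$ is a packing of $B_i$ for each $i$, then $F$ is extendable and $k$-bit delay decodable.

In either case, let $m_i$ be the cardinality of the shape of table $i$. Measured in cells, the region of $s$ has length $y_{i,s}=2^{-|f_i(s)|}m_{\tau_i(s)}$. This number lies in
$$\mathbb Y=\{a2^j: a,j\in\mathbb Z,\ 1\le a\le K\}.$$

**Lemma 2.** Let $F$ be regular, and let $g:\mathbb Y\to\mathbb R$ satisfy $g(2y)=g(y)$. Then $(L(F)-H)\ln2=\sum_i\pi_iE_i$, where
$$E_i=\sum_s\mu(s)\Big(\ln\frac{\mu(s)m_i}{y_{i,s}}+g(y_{i,s})\Big)-g(m_i).$$

Both lemmas are proved in Appendix A.

## III. Main Results

We first describe the idea. The source has no memory, but a code-tuple does, because each table hands a shape to the next one. We design a source for which a nearly optimal code must often solve a tight bin-packing problem. Some items fit only into small gaps in the frames of frequent symbols, called carriers. After a carrier is encoded, the next table sees these items magnified, as obstacles. Packing around them amounts to satisfying a Boolean formula, and the random choice of carrier supplies a fair coin. The code therefore acts as the prover in an interactive proof.

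### A. Statements

**Theorem 1.** There is a constant $c_0>0$ such that, for every sufficiently large $k$, some source $\mu$ on $2^{O(k)}$ symbols has the following property. Every $F\in\mathscr F_k$ with $L(F)\le L_k^*(\mu)+2^{-4k}$ has at least $2^{2^{c_0k}}$ tables. The same holds for the RCTs in (F4).

**Theorem 2.** Given a rational source $\mu$, an integer $k$ with $2^k\le n$, and a rational $\Theta$, it is PSPACE-complete to distinguish $L_k^*(\mu)\le\Theta$ from $L_k^*(\mu)\ge\Theta+2^{-4k}$.

Hence, unless $\mathrm P=\mathrm{PSPACE}$, no algorithm approximates $L_k^*(\mu)$ within $\epsilon$ in time polynomial in the input length, $2^k$ and $1/\epsilon$.

**Theorem 3.** For every source and every $F\in\mathscr F_k$, there is $F'\in\mathscr F_{2k}$ with at most $n2^{5k}$ tables and $L(F')\le L(F)$.

Membership in PSPACE is proved in Appendix G, and Theorem 3 in Appendix H. The lower bounds come from one reduction.

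### B. Relay Formulas

**Definition 2.** A *relay formula* $\Psi$ of size $N$ is a conjunction of at most $N$ clauses in at most $N$ variables. Each clause has three literals, not necessarily distinct. The variables are a *coin* $\gamma$, a *state* $\xi\in\{0,1\}^p$, a *next state* $\xi'\in\{0,1\}^p$, and auxiliary variables.

The formula is *live* if there is a non-empty $X\subseteq\{0,1\}^p$ such that every pair $(\gamma,\xi)$ with $\xi\in X$ extends to a satisfying assignment with $\xi'\in X$.

**Proposition 1.** There are constants $N_0,c_1,c_2$ with the following property. Let $\Psi$ be a relay formula of size $N\ge N_0$, and let $k\ge c_1\log_2N$. In time $2^{c_2k}$ one can compute a rational source $\mu$ with $K\le n\le2^{c_2k}$ and a rational $L_0$ such that (i) and (ii) hold.

(i) If $\Psi$ is live, then $L_k^*(\mu)\le L_0+K^{-8}$.

(ii) Let $F\in\mathscr F_k$ satisfy $L(F)\le L_0+2K^{-4}$. Each table $i$ determines an assignment $z(i)$, which depends only on the prefix relations among its codewords. There are random tables $i_0,\dots,i_{2N}$, with $i_0$ constant, and random bits $\gamma_1,\dots,\gamma_{2N}$ such that:

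- $\gamma_t$ is uniform and independent of $(i_0,\dots,i_{t-1},\gamma_1,\dots,\gamma_{t-1})$;
- with probability at least $0.9$, every $z(i_t)$ satisfies $\Psi$, and for every $t\ge1$ its coin is $\gamma_t$ and its state is the next state of $z(i_{t-1})$.

*Proof of Theorem 1.* Let $\Psi$ express $\xi'=(\gamma,\xi_1,\dots,\xi_{p-1})$. This formula is live and has size $N=2p+1$. Choose $p$ maximal subject to $k\ge c_1\log_2N$.

By (i), any $F$ as in the theorem satisfies the hypothesis of (ii). With probability at least $0.9$, the state of $z(i_{p+1})$ is the uniform string $(\gamma_p,\dots,\gamma_1)$. So $z$ takes at least $0.9\cdot2^p$ values, and $p=2^{\Omega(k)}$. By (F4), tables expanded from the same table of an RCT have the same $z$, so the bound holds for RCTs too. ∎

*Proof of hardness in Theorem 2.* By [14], every language in PSPACE has a public-coin interactive proof of the following form. There are polynomially many rounds, say $R$. In each, the verifier tosses a fair coin and the prover answers with a bit. A polynomial-time test is then applied to the transcript. On a yes-instance some prover always passes. On a no-instance every prover passes with probability at most $1/2$.

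Let the state consist of a clock in $\mathbb Z_R$ and a transcript. A transition writes the coin and an arbitrary answer at the position of the clock, and advances the clock. When the clock returns to zero, the transition also requires the transcript to pass the test. With auxiliary variables for the gates, this is a relay formula of polynomial size $N\ge\max\{R,N_0\}$. Put $k=\lceil c_1\log_2N\rceil$ and $\Theta=L_0+K^{-8}$.

On a yes-instance, the states visited by a winning prover show that $\Psi$ is live. Hence $L_k^*\le\Theta$.

Now consider a no-instance, and suppose that $L_k^*<\Theta+K^{-4}$. Then (ii) applies to some $F$. The constant $i_0$ determines a time in $[1,R]$ at which the clock is zero. The $R$ steps from that time define a randomized prover that passes with probability at least $0.9$. This is a contradiction. ∎

The rest of this section proves Proposition 1.

### C. The Source

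Below, $o(1)$ refers to $N\to\infty$, uniformly in $\Psi$ and $k$. The notation $\tilde O$ hides factors $N^{O(1)}$. We choose $c_1$ last, so large that all such factors are below $K^{0.001}$.

Put $\alpha=2^{-10}$ and $C=2^{20}$. Let $D$ be the least integer with $q:=(1-\alpha)^D\le N^{-2}$. Put
$$M_j=C^{D+j}\quad(1\le j\le D),\qquad M=M_D,\qquad G=M^2,$$
$$\delta=M^{-70},\qquad Z=2^{\lfloor0.7k\rfloor},\qquad\eta=K^{-0.05}.$$
Then $(3N)^6\le M=\tilde O(1)$. We divide $[0,1)$ into $Z$ equal *bins*. Lengths are measured in bins unless cells are mentioned. The symbols are carriers, tokens, own hosts and dust.

**Carriers.** There are $r_j=\alpha(1-\alpha)^{j-1}M_j$ carriers of *scale* $j$, each of probability $1/M_j$. Every $r_j$ is an even integer. There are fewer than $M/100$ carriers, and their total probability is $1-q$. For a carrier $c$ of scale $j$, put $M_c=M_j$ and $T_c=G/M_j$.

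**Weights.** A *weight* is an integer triple $w$. Its value is $\mathrm{val}(w)=\delta(w_1M^{40}+w_2M^{20}+w_3)$.

There is one *class* for each literal and one *switch class* for each variable. Number the classes by distinct integers $v\in[1,3N]$, and put
$$\mathrm{code}(v)=\sum_{e=0}^6v^eM^{2(6-e)}\in[M^{12},2M^{12}).$$
The literals of $\gamma$ and $\xi$ are the *input literals*. Let $\omega(v)=(M\,\mathrm{code}(v),0,0)$ if $v$ is an input literal, and $\omega(v)=(0,\mathrm{code}(v),0)$ otherwise. Let $\Lambda$ be the sum of $\omega(\ell)$ over the input literals.

**Tokens.** Choose a multiple $\sigma$ of $16\delta$ such that $\sigma':=1-15\sigma/16$ satisfies $M^{-10}\le\sigma-\sigma'\le2M^{-10}$. Both numbers are close to $16/31$. The *nominal length* of a token is its base plus the value of its weight.

| Token | Base | Weight |
|---|---|---|
| padding | $\sigma$ | $0$ |
| light port of class $v$ | $\sigma$ | $\omega(v)$ |
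| heavy port of a literal class $v$ | $\sigma$ | $\omega(v)+(0,0,1)$ |
| heavy port of a switch class $v$ | $\sigma$ | $\omega(v)+(0,0,M)$ |
| blank | $\sigma'$ | $0$ |
| strict token of type $(j,\ell)$ | $\sigma'$ | $-\omega(\ell)/M_j$ |
| lenient token of type $(j,\ell)$ | $\sigma'$ | $-\omega(\ell)/M_j-(0,0,1)$ |
| blocker | $\sigma+M^{-8}$ | $0$ |

Here $j$ is a scale and $\ell$ is an input literal. Tokens of base $\sigma$ are *ordinary*, and those of base $\sigma'$ are *tape tokens*.

**Hosts.** A host of frame length $M'$ is specified by $15M'/16$ *slots* and an integer *allowance* $\beta$. A slot has the base and weight of a padding token, a light port or a strict token. Unlisted slots are padding. The *room* of the host is $\delta\beta$ plus the nominal lengths of its slots. Its nominal length is $M'$ minus its room.

The source contains the following *own hosts*, all of frame length $M$.

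- Each clause has a *clause host*, with one port slot for each of its three literals and allowance $2$.
- For each $j$ and each literal $\ell$ of $\xi$, there are $r_j$ *output hosts*. Each has a tape slot of type $(j,\ell)$, a port slot of class $\neg\ell'$, and allowance $0$. Here $\ell'$ is the literal of $\xi'$ corresponding to $\ell$.
- Let $d_\ell$ be the number of port slots of class $\ell$ listed so far, plus one if $\ell$ is an input literal. Each literal $\ell$ has a *literal host*, with $d_\ell$ port slots of class $\ell$, one port slot of the switch class of its variable, and allowance $M$.

The identity $1-\sigma'=15\sigma/16$ has the following consequence. A token of type $(j,\ell)$, magnified by $M_j$, has the nominal length of a host of frame length $M_j$ with one port slot of class $\ell$. The allowance is $0$ for a strict token and $M_j$ for a lenient one. A magnified blank corresponds to a host with only padding slots and allowance $0$.

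**Numbers of tokens.** Let $G_{\rm own}$ be the total frame length of the own hosts. The source contains:

- $d_\ell$ light and $d_\ell$ heavy ports of each literal class $\ell$;
- one light and one heavy port of each switch class;
- $r_j$ strict and $r_j$ lenient tokens of type $(j,\ell)$ for each literal $\ell$ of $\xi$;
- $r_j/2$ strict and $r_j/2$ lenient tokens of type $(j,\ell)$ for each literal $\ell$ of $\gamma$;
- $\sum_c(T_c-2p-2)$ blanks;
- as much padding as makes the number of non-blocker tokens $\sum_cT_c+\frac{15}{16}(G_{\rm own}+G)$;
- $qZ-G_{\rm own}-G$ blockers.

Thus the number of tape tokens is $\sum_cT_c$ plus the number of output hosts. The total number of tokens is
$$\sum_cT_c+qZ-\frac{G_{\rm own}+G}{16}.\tag{1}$$

**Probabilities.** Put $h=G\sigma'-\mathrm{val}(\Lambda)$. Choose an odd $m^*$ with $m^*Z/K=Z-h-\eta+o(\eta)$.

Tokens and own hosts are called *solids*. Let $b_s=1$ for a token and $b_s=M$ for an own host. For each solid choose an odd $a_s$ such that $a_sb_s/K$ equals its nominal length minus $\eta+o(\eta)$. Put
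$$\mu(s)=\frac{a_sb_s}{m^*Z}.$$
Then $a_s/K=16/31+O(M^{-8})$.

For blockers we take $a_s=a+2e$ with one fixed odd $a$. The blockers are spread as evenly as possible over the entries $e$ of the two lists
$$0,1,\dots,\lceil K^{0.5}\rceil\qquad\text{and}\qquad\lceil K^{0.35}\rceil\cdot(0,1,\dots,\lceil K^{0.5}\rceil).\tag{2}$$
This changes their lengths by only $O(K^{-0.15})=o(\eta)$.

The solids have total probability $q_{\rm s}=(16/31+o(1))q$. Let $\mathcal S_0$ be the set of carriers and solids.

**Dust.** The remaining probability is $q_{\rm d}=q-q_{\rm s}$. Let $D'$ be the least integer with $(1-\alpha)^{D'}\le K^{-10}$. For $1\le l\le D'$, *layer* $l$ has one symbol for each integer $e\in[K^{20}C^l,2K^{20}C^l)$. Its probability is proportional to $1/e$, and the layer has total probability $q_{\rm d}\alpha(1-\alpha)^{l-1}$. One *last symbol* takes the rest. Since $D'=O(k)$, we have $K\le n=2^{O(k)}$.

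The dust is nearly uniform on a logarithmic scale. Suppose that $\varphi(2x)=\varphi(x)$, and that $\varphi$ has size and variation $O(1)$ on $[1,2]$. For every $\nu>0$, comparison with a Riemann sum shows that the $\mu$-weighted mean of $\varphi(\nu\mu(s))$ over any layer is
$$\bar\varphi+O(K^{-20}),\qquad\text{where }\ \bar\varphi=\frac1{\ln2}\int_1^2\varphi(x)\frac{dx}x.\tag{3}$$

### D. The Best Lengths of Regions

In this subsection we optimize the lengths of regions, measured in cells, and ignore their positions. Put $\psi(x)=x-1-\ln x$ and $u=1/(2K^2)$.

For $m\in\mathbb Y$ and $y\in\mathbb Y^{\mathcal S_0}$ with $\nu:=(m-\sum_sy_s)/q_{\rm d}>0$, define
$$
\begin{aligned}
J_m(y)&=\sum_{s\in\mathcal S_0}\mu(s)\Big(\ln\frac{\mu(s)m}{y_s}+g(y_s)\Big)+q_{\rm d}\ln\frac m\nu\\
&=\sum_{s\in\mathcal S_0}\mu(s)\Big(\psi\Big(\frac{y_s}{\mu(s)m}\Big)+g(y_s)\Big)+q_{\rm d}\,\psi\Big(\frac\nu m\Big).
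\end{aligned}\tag{4}
$$
The two forms agree because the linear terms of $\psi$ sum to zero.

Let $g$ be the solution of $g(m)=\min_yJ_m(y)$ with $g(2m)=g(m)$. It exists, is unique and is nonnegative, because the right side is a monotone contraction with factor $1-q_{\rm d}$. For each integer $m\in(K/2,K]$, fix a minimizer $y(m)$ and its value $\nu(m)$. The *window* is the set of $m$ with $|m-m^*|\le K^{0.2}$.

**Lemma 3.**

1. $g\le1.07u$ and $g(m^*)\le0.6u$.
2. The ratio $y_s(m)/(\mu(s)m)$ is $1+O(K^{-0.65})$ for solids and $1+\tilde O(1/K)$ for carriers. Also $\nu(m)=m+\tilde O(1)$.
3. $J_{m^*}(y)\ge g(m^*)+u/(10Z)$ unless $y_s=\mu(s)m^*$ for all $s\in\mathcal S_0$.
4. Let $m\ge0.965K$ be outside the window. For at least $1/12$ of the blockers, $y_s(m)$ is at most half a bin or is a multiple of $2/K$ bins. For $m\le0.51K$, the same holds with half-bins in place of bins.

The proof is in Appendix B.

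For the dust, put $\Gamma(x)=\min_{y\in\mathbb Y}(\psi(y/x)+g(y))$, and let $\hat y(x)$ be the least minimizer. Then $\hat y$ is nondecreasing, $\hat y(2x)=2\hat y(x)$, and $\hat y(x)/x=1+O(1/K)$. The function $\Gamma$ is locally Lipschitz, and $x\Gamma'(x)=1-\hat y(x)/x$ almost everywhere. Since $\Gamma(2)=\Gamma(1)$,
$$\overline{\hat y(x)/x}=1.\tag{5}$$

Put $E_0=q_{\rm d}\bar\Gamma$. Let $L_0$ be a rational number within $K^{-9}$ of $H+E_0/\ln2$.

This number is computable in time $2^{O(k)}$. By Lemma 3(2), we may restrict each $y_s$ to within a factor $2$ of $\mu(s)m$. All such values are multiples of $1/(8Z)$ cells, so dynamic programming over their partial sums evaluates the minimum of (4). Then $O(k/q_{\rm d})$ iterations of the contraction and a Riemann sum give the required accuracy.

### E. Nearly Optimal Code-Tuples Satisfy the Formula

Fix $F\in\mathscr F_k$ with $L(F)\le L_0+2K^{-4}$. A table $i$ is *tight* if $m_i=m^*$ and $y_{i,s}=\mu(s)m^*$ for all $s\in\mathcal S_0$. It is *bad* if $m_i=m^*$ but it is not tight.

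**Lemma 4.** The tables with $m_i=m^*$ have stationary probability $P_*=\Omega(q_{\rm d}/K)$. The bad tables have stationary probability $O(K^{-1.3})$.

The proof is in Appendix C.

If $a$ is odd and $K/2<a\le K$, then $a$ is the only integer of the form $a2^j$ in $[1,K]$. Hence a tight table has prescribed frame lengths. A carrier $c$ has a frame of length $Z/M_c$ and leads to a table of cardinality $m^*$. A solid $s$ has a frame of length $b_s$.

The *cargo* of a carrier $c$ in a tight table is the set of tokens whose frames lie in the frame of $c$. If it has $n_c$ tokens, its *deficit* is $1-n_c/T_c$. It is *full* if $n_c=T_c$. It is *balanced* if its total weight has the same first coordinate as $-\Lambda/M_c$.

In the table that follows $c$, the cargo appears magnified by $M_c$. Its regions are disjoint from the shape of that table, and therefore from all regions of that table. We call these magnified tokens *incoming hosts*. We also allow a table to be entered with no cargo, which has deficit $1$.

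**Lemma 5.** Let a tight table be entered with a cargo of deficit $d$. Then its carriers satisfy $n_c\le T_c$ and
$$\sum_c(T_c-n_c)\le Gd/15.$$
If $d=0$, the frames of all hosts and carriers are pairwise disjoint, and each host frame of length $M'$ contains exactly $15M'/16$ token frames.

Define $z(i)$ as follows. A variable is true if the frame of the literal host of its positive literal contains the frame of its light switch port. This depends only on prefix relations.

**Lemma 6.** Let a tight table $i$ be entered through a carrier of scale $j$ with a full cargo.

1. Every cargo of table $i$ is full and balanced.
2. Suppose that the entering cargo is also balanced. Then it contains exactly one token of type $(j,\ell)$ for each input literal $\ell$. The assignment $z(i)$ satisfies $\Psi$ and makes $\ell$ true whenever that token is strict. If $\ell$ is a literal of $\xi$ and $z(i)$ makes $\ell'$ true, then no cargo of table $i$ contains a lenient token for $\ell$.

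These lemmas are proved in Appendices D and E.

*Proof of Proposition 1(ii).* Call a table *good* if it and all its successors under carriers are tight. Draw $i_0$ from $\pi$ conditioned on $m_i=m^*$. Continue by independent carriers, drawn from $\mu$ conditioned on being a carrier. Put $t_0=\lceil\log_2(100G)\rceil$ and $t_1=t_0+1+2N$.

For $t\le t_1+1$, stationarity gives
$$\Pr[i_t=i]\le\frac{\pi_i}{P_*(1-q)^t}\le\frac{2\pi_i}{P_*}.$$
The first table that is not good is either bad itself, or is followed by a bad table with probability at least $1/M$. By Lemma 4, the tables $i_0,\dots,i_{t_1}$ are all good with probability $1-\tilde O(K^{-0.3})$.

At a tight table entered with deficit $d$, Lemma 5 bounds the expected next deficit by
$$\frac{\sum_c(T_c-n_c)}{G(1-q)}\le\frac d2.$$
A positive deficit is at least $1/G$. Hence, with probability at least $0.9$, all these tables are good and the cargo at time $t_0$ is full. By Lemma 6(1), the cargos at times $t_0+1,\dots,t_1$ are then full and balanced.

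Fix the history up to time $t_0+1$ so that this event has conditional probability at least $0.9$, and renumber time from there.

Consider a good table entered with a full and balanced cargo. Lemma 6(2) applies to it and to each of its successors under carriers. So each successor has the required state. Moreover, the $r_j$ carriers of scale $j$ hold one token of type $(j,\gamma)$ and one of type $(j,\neg\gamma)$ each. Half of the tokens of each of these types are strict, and no successor can make both literals true. Thus exactly half of these successors have coin $1$.

Let $\gamma_t$ be the coin of $z(i_t)$ if $i_0,\dots,i_{t-1}$ are good, and a fresh fair bit otherwise. These variables have the stated properties. ∎

### F. A Live Formula Gives a Nearly Optimal Code-Tuple

We prescribe the following lengths for a table of cardinality $m\in(K/2,K]$.

- A symbol $s\in\mathcal S_0$ gets $y_s(m)$.
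- A symbol in a dust layer gets $\hat y(\mu(s)\nu(m))$.
- The last symbol gets the least power of two that is at least $1/C$ times every length in layer $D'$.

For cardinality $m/2$, all lengths are halved.

**Lemma 7.** If $\Psi$ is live, there is a code-tuple as in Lemma 1(2) all of whose regions have the prescribed lengths.

The proof is in Appendix F.

*Proof of Proposition 1(i).* Restrict this code-tuple as in (F2). For a symbol in a dust layer, put $x=\mu(s)\nu(m)$ and $y=\hat y(x)$. Then
$$\ln\frac{\mu(s)m}{y}+g(y)=\ln\frac m{\nu(m)}+\Gamma(x)-\Big(\frac yx-1\Big).$$
The last symbol contributes $O(kK^{-10})$. Therefore every table satisfies
$$E_i\overset{\rm(A)}=J_m(y(m))-g(m)+E_0+O(kK^{-10})\overset{\rm(B)}\le E_0+K^{-9},$$
where (A) follows from (3) and (5), and (B) from the choice of $y(m)$. Lemma 2 now gives $L(F)\le L_0+K^{-8}$. ∎

## IV. Conclusion

For worst-case sources on $2^{O(k)}$ symbols, doubly exponentially many tables are needed even to come within $2^{-4k}$ of the optimum. So the bounds of [3] and [6] have the right form, in that the double logarithm of the necessary number of tables is $\Theta(k)$. Approximating the optimum to this accuracy is PSPACE-complete. The size bound disappears when the delay is doubled.

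We have not optimized $c_0$, and our value is very small. Theorem 3 is an existence statement and gives no fast construction. It remains open whether a lower bound like Theorem 1 holds for a fixed alphabet, and whether the factor $2$ in Theorem 3 can be reduced.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The first formula in (F1) gives $f_i(s)A_{\tau_i(s)}\subseteq A_i$. Regions with incomparable frames are disjoint. For equal frames, disjointness is condition (b). For strictly nested frames it is condition (a), by the second formula in (F1). This proves part 1.

For part 2, induction gives $\emptyset\ne f_i^*(\mathbf x)B_{\tau_i^*(\mathbf x)}\subseteq B_i$, and so $A_i\subseteq B_i$. If some table could never produce output, its shape would contain $n^t$ disjoint shapes for every $t$, which is impossible. Hence $F$ is extendable. The regions $f_i(s)A_{\tau_i(s)}$ are disjoint, and as above this is equivalent to (a) and (b). ∎

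*Lemma 2.* We have $g(y_{i,s})=g(m_{\tau_i(s)})$ and $\ln y_{i,s}=\ln m_{\tau_i(s)}-|f_i(s)|\ln2$. The terms in $\ln m$ and $g(m)$ cancel under the stationary distribution. ∎

### B. Proof of Lemma 3

We use $\psi(1+x)=(1+o(1))x^2/2$ for small $x$. Two consecutive elements of $\mathbb Y$ differ by at most $2/K$ times the smaller one.

(1) Give each carrier the length $\mu(c)m\in\mathbb Y$. Round the ideal length $\mu(s)m$ of each solid up or down, randomly and without bias. The expected value of its $\psi$-term is at most $(1+o(1))u$.

Now minimize the expected total cost over all rounding probabilities that preserve the expected total length. This linear program has an optimal vertex with at most one fractional coordinate. Round that coordinate arbitrarily. This adds $\tilde O(u/Z)$ to the cost and gives $\nu/m=1+\tilde O(1/(KZ))$. Thus
$$\max g\le(1-q_{\rm d})\max g+(1+o(1))q_{\rm s}u.$$
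Since $q_{\rm s}/q_{\rm d}=16/15+o(1)$, we get $g\le1.07u$.

At $m^*$ all ideal lengths lie in $\mathbb Y$. Hence $g(m^*)\le(1-q)g(m^*)+1.07q_{\rm s}u$, which gives $g(m^*)\le0.6u$.

(2) Every term in the second form of (4) is nonnegative, so each is at most $1.07u$ at a minimizer. Use $\mu(s)\ge1/(2Z)$ for solids, $\mu(c)\ge1/M$ for carriers, and $1/q_{\rm d}=\tilde O(1)$.

(3) Let $x=\mu(s)m^*$ and $y\in\mathbb Y\setminus\{x\}$. For a carrier, $\psi(y/x)\ge(1-o(1))u$ and $g(x)\le0.6u$. For a solid, $a_s<0.53K$ gives $\psi(y/x)\ge3u$, while $g(x)\le1.07u$. In both cases
$$\psi(y/x)+g(y)\ge g(x)+0.3u.$$
The ideal lengths also make the last term of (4) zero. So they are optimal, and any other choice loses at least $0.3u/(2Z)$.

(4) Write $\nu=\nu(m)$. In the first case, let $\Delta$ be $1/K$ of a bin and $1+\zeta=\nu/m^*$. In the second, let $\Delta$ be $1/(2K)$ of a bin and $1+\zeta=2\nu/m^*$. By part 2 and $K-m^*\ge K^{0.3}$, both cases give $K^{-0.8}/2\le|\zeta|\le0.036$.

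For a blocker, put $x=\mu(s)\nu$. Then $x\le0.53K\Delta$, and
$$x/\Delta=(a+2e)(1+\zeta)\equiv a(1+\zeta)+2e\zeta\pmod2.$$
Use the first list in (2) if $|\zeta|\ge K^{-0.45}$, and the second otherwise. Along that list, the last expression is an arithmetic progression with step at most $0.072$ and span at least $K^{0.05}$. The fraction of its terms within $1/4$ of an even integer is at least
$$\frac{0.5-0.072}{2+0.072}-o(1)>0.2.$$
So at least $1/12$ of all blockers have $x$ within $\Delta/4$ of a multiple $y'$ of $2\Delta$.

Suppose that such a blocker has $y_s=y_s(m)$ equal to an odd multiple of $\Delta$. Replacing $y_s$ by $y'$ changes the first form of (4) by
$$\mu(s)\big(\psi(y'/x)+g(y')-\psi(y_s/x)-g(y_s)\big)+O\Big(\frac{\mu(s)^2(y'-y_s)^2}{q_{\rm d}x^2}\Big).$$
The error term is $o(1)\mu(s)\psi(y_s/x)$. Since $|y_s-x|\ge3\Delta/4$, the change is at most
$$\mu(s)u\Big(1.07-\frac{9/16-1/16}{0.53^2}+o(1)\Big)<0.$$
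This contradicts minimality. Finally, every element of $\mathbb Y$ exceeding $K\Delta/2$ is a multiple of $\Delta$. ∎

### C. Proof of Lemma 4

For a table $i$, define $\nu$ from its lengths $y=(y_{i,s})_{s\in\mathcal S_0}$ as in (4). Put $x_s=\mu(s)\nu$ for dust symbols. The dust regions have total length at most $q_{\rm d}\nu$, so
$$\sum_{\rm dust}\mu(s)\ln(x_s/y_{i,s})\ge\sum_{\rm dust}\mu(s)\psi(y_{i,s}/x_s).$$
With (3), this gives $E_i\ge E_0-K^{-9}+\mathrm{ex}_i$, where
$$\mathrm{ex}_i=\big(J_{m_i}(y)-g(m_i)\big)+\sum_{\rm dust}\mu(s)\big(\psi(y_{i,s}/x_s)+g(y_{i,s})-\Gamma(x_s)\big).$$
All these terms are nonnegative. Lemma 2 yields $\sum_i\pi_i\,\mathrm{ex}_i\le2K^{-4}$. By Lemma 3(3), the bad tables have probability $O(K^{-4}Z/u)=O(K^{-1.3})$.

Call a dust symbol *targeted* in table $i$ if $|x_s/(2^jm^*)-1|\le0.1/K$ for some integer $j$. By (3), the targeted symbols have probability $\Omega(q_{\rm d}/K)$ in every table. For such a symbol, $\Gamma(x_s)\le0.62u$ by Lemma 3(1).

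If it leads to a cardinality other than $m^*$, then $\psi(y_{i,s}/x_s)\ge0.8u$. The stationary probability of reading a targeted symbol with this outcome is therefore $O(K^{-4}/u)=O(K^{-2})$. The bound on $P_*$ follows. ∎

### D. Proof of Lemma 5

Every host and token fills a fraction $16/31+O(M^{-8})$ of its frame, and every carrier fills more than half. The regions are disjoint, so all frames are distinct. The frame of a carrier $c$ has only $(h+O(\eta))/M_c$ free length. It therefore contains no other carrier, and exactly $qZ$ bins lie outside the carrier frames.

Let $G_c$ be the total frame length of all hosts in the frame of $c$. Comparing lengths and using integrality gives
$$n_c+G_c\le T_c.\tag{6}$$
Similarly, suppose that a host frame of length $M'$ contains $n'$ tokens, and other hosts of total frame length $G'$. Then $M'+G'+n'\le31M'/16$, that is,
$$n'\le15M'/16-G'.\tag{7}$$

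The hosts outside the carrier frames have total frame length $G_{\rm out}=G_{\rm own}+(1-d)G-\sum_cG_c$. Apply (7) to the outermost of them. Each remaining bin is the frame of at most one token. So at most $qZ-G_{\rm out}/16$ tokens lie outside the carrier frames. Hence
$$\sum_c(T_c-n_c)\overset{\rm(A)}\le\frac{dG+\sum_cG_c}{16}\overset{\rm(B)}\le\frac{dG+\sum_c(T_c-n_c)}{16},$$
where (A) follows from (1), and (B) from (6). This gives the stated bound.

If $d=0$, equality holds throughout. Then every $G_c$ is zero, no hosts are nested, and (7) is an equality for every host. ∎

### E. Proof of Lemma 6

Call a token a *guest* of a host or carrier whose frame contains its frame. The room of a carrier $c$ is $h/M_c=T_c\sigma'+\mathrm{val}(-\Lambda/M_c)$. The room of an incoming host is its frame length minus its magnified nominal length.

Actual and nominal lengths differ by $\tilde O(\eta)$, and all nominal quantities are multiples of $\delta$. Hence the nominal lengths of the guests sum to at most the room. All sums of weights occurring in these inequalities have coordinates $O(M^{17})$. Their values are thus $O(M^{-13})$, and they compare in lexicographic order.

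(1) A full cargo consists of tape tokens, since one other token would exceed the room by about $\sigma-\sigma'\ge M^{-10}$. So an incoming host arising from a token of weight $w$ has room $\frac{15}{16}M_j\sigma+\mathrm{val}(-M_jw)$.

By Lemma 5, every cargo of table $i$ is full, and every host has as many guests as slots. No blocker is a guest, because its excess $M^{-8}$ is larger than $M(\sigma-\sigma')+O(M^{-13})$. Counting shows that all other tokens are guests.

The number of tape tokens outside the cargos equals the number of output hosts. Each output host needs at least one. So each has exactly one, and no other host has any. The bases now cancel in every inequality.

Ordinary tokens have nonnegative first coordinates. Hence the tape token of an output host has first coordinate at most that of its tape slot. The first coordinate of each cargo is at most that of $-\Lambda/M_c$. By the numbers of tape tokens, these inequalities sum to an equality. Each is therefore an equality, and all cargos are balanced.

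The first coordinate determines the type of a tape token. So each output host also holds a token of its intended type.

(2) The entering cargo is balanced, so the rooms of the incoming hosts contribute the first coordinate of $\Lambda$. The inequalities for the first coordinate, summed over all hosts, thus give an equality. Each is therefore an equality. The same argument then applies to the second coordinate.

A sum of fewer than $M$ values $\mathrm{code}(v)$ has no carries in base $M^2$. It determines the power sums of the classes up to degree six. These determine any multiset with at most three distinct values $v_1,v_2,v_3$. Indeed, the sum of $\prod_a(v-v_a)^2$ must vanish, and the lower power sums then give the multiplicities.

Apply this separately to the first and second coordinates. The ports in each own host have exactly the classes of its slots. One port of each input literal remains for the incoming hosts.

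Consider an incoming host of type $(j',\ell)$, and put $\rho=M_j/M_{j'}$. The codes of its ports sum to $\rho\,\mathrm{code}(\ell)$. If $\rho<1$, this is positive and smaller than every code, which is impossible. Otherwise the host holds $\rho$ ports of class $\ell$, so $\rho=1$. A blank holds no port. Hence the cargo has exactly one token of type $(j,\ell)$ for each input literal $\ell$.

It remains to use the third coordinate. The two switch ports of a variable lie in its two literal hosts, and the heavy one lies in the host of the false literal $\ell$. It uses the whole allowance. That host therefore takes all $d_\ell$ light ports of class $\ell$, and every other port of class $\ell$ is heavy. This has three consequences.

- A clause host cannot hold three heavy ports, so its clause is satisfied.
- A strict incoming host cannot hold a heavy port, so its literal is true.
- If $\ell'$ is true, each output host for $\ell$ holds a heavy port, and hence a lenient token. These hosts use all the lenient tokens for $\ell$. ∎

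### F. Proof of Lemma 7

Fix a set $X$ witnessing liveness. We define a finite family of shapes, and pack each with regions whose shapes are in the family. Unless stated otherwise, the frame of a region is a shortest dyadic block long enough for it. Its shape then has cardinality in $(K/2,K]$.

**Step 1: the shapes.**

*Plain shapes.* These are the unions of at most $C^D$ intervals with cardinality $m$ or $m/2$, where $m\in(K/2,K]$ is outside the window.

*Host shapes.* Divide a frame into $M'=M_{j'}$ equal units, and put $q'=(1-\alpha)^{j'}$. For each carrier of scale $j\le j'$, reserve a separate block of $M'/M_j$ units. These blocks cover $(1-q')M'$ units, and there are at most $2r_{j'}\le q'M'/16$ of them.

In a reserved block of $b$ units, declare $\lfloor b/16\rfloor+1$ units *vacant*. Declare further units outside the reserved blocks vacant until exactly $M'/16$ are vacant. Given $15M'/16$ guests, remove an interval of each guest's nominal length from the left end of a separate non-vacant unit. What remains is the *outline*.

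If the guests fit the room, the outline is at least as long as the nominal length of the host. A host shape is an outline trimmed to the prescribed length by removing one interval outside the reserved blocks. In Step 2, that interval is always shorter than a quarter of a unit.

*Cargo shapes.* Let $\xi\in X$. The cargo of $(j,\gamma,\xi)$ has one token of type $(j,\ell)$ for each input literal $\ell$. It is strict if $\ell$ is true, and lenient otherwise. Blanks bring the number of tokens to $G/M_j$.

Magnify these tokens by $M_j$ and place their frames side by side in $[0,G)$. As guests, give each strict token a light port of its class, give each lenient token a heavy one, and fill up with padding. The union $U$ of the outlines has length $h-\delta(p+1)$.

For $|m-m^*|\le2K^{0.2}$, the cargo shape $(m,j,\gamma,\xi)$ is $[0,Z)\setminus U$, trimmed to $m$ cells at the right end of the bin $[G,G+1)$. The trimmed length is $\delta(p+1)+\eta+o(\eta)\in(0,1/4)$.

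All untrimmed endpoints are multiples of $\delta$ units, so these sets are unions of cells.

The *default shape* of cardinality $m$ is one fixed cargo shape if $m$ is in the window, and an initial interval otherwise. For a set $\mathcal R$, let $\partial_b(\mathcal R)$ be the total length of the blocks of length $b$ that $\mathcal R$ covers only partly. The complement of a cargo shape lies in $[0,G+1)$ and has at most $G+1$ components. Therefore
$$\partial_b\le\min\{G+1+b,\ 2(G+1)b\}\le3\sqrt{bZ}.$$
By scaling, any region with a cargo shape or a default shape, in a frame of length $b'\ge b$, satisfies
$$\partial_b\le3\sqrt{bb'}.\tag{8}$$

**Step 2: carriers and solids in the window.** Consider a cargo shape $(m,j,\gamma,\xi)$ with $m$ in the window. Extend $(\gamma,\xi)$ to a satisfying assignment with $\xi'\in X$. By Lemma 3(2), each solid has prescribed length equal to its nominal length minus $\eta+o(\eta)$. Each carrier $c$ leads to a cardinality $m_c=m+\tilde O(1)$.

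Tile $[qZ,Z)$ with the carrier frames. Give half of the carriers of each scale $j'$ the shape $(m_c,j',0,\xi')$, and the other half $(m_c,j',1,\xi')$. Put the corresponding cargo in the first $T_c$ bins of each frame. Each cargo token takes its outline, shrunk by $M_c$ and trimmed. These regions avoid the region of the carrier.

Place the frames of the own hosts in $[2G,qZ)$. Assign the ports as follows.

- The literal host of a true literal takes the light switch port and all heavy ports of that literal.
- The literal host of a false literal takes the heavy switch port and all light ports of that literal.
- The remaining ports go to the other slots of their classes, including those of the incoming hosts.

The output hosts take the tape tokens not used in cargos. An output host for $\ell$ thus receives a lenient token and a heavy port if $\ell'$ is true, and a strict token and a light port otherwise. Padding fills the other slots. Every allowance is respected.

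Each own host takes its trimmed outline. Each guest of a host takes an interval at the left end of its bin. The remaining $qZ-G_{\rm own}-G$ bins hold one blocker each, also at the left end. All tokens placed as intervals have cardinalities outside the window, so their shapes are plain.

**Step 3: a greedy packing rule.** Suppose that regions with default shapes are arranged in groups $l=1,2,\dots$. Let $b_l$ be the largest frame length in group $l$, and let $W_l$ be the total length of its regions. For a finite union of intervals $\mathcal R$ of length $V_1$, put $V_{l+1}=V_l-W_l$. Assume that

- every region in group $l$ has length at least $b_l/8$;
- $b_{l+1}\le b_l/256$ and $W_l\le V_l/256$;
- $\partial_b(\mathcal R)\le\frac14V_1\sqrt{b/b_1}$ for all dyadic $b\le b_1$.

The last condition holds whenever $\mathcal R$ has at most $V_1/(8b_1)$ components. We claim that all the regions fit into $\mathcal R$.

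Place the groups in order, giving each region of group $l$ its own wholly free block of length $b_l$. An earlier group $e$ has at most $V_e/(32b_e)$ regions, and $V_e\le2^{l-e}V_l$. By (8), the partly free blocks of length $b_l$ have total length at most
$$\frac{V_1}4\,16^{1-l}+\sum_{e<l}\frac{3V_e}{32}\,16^{e-l}\le\frac{V_l}2.$$
The wholly free blocks thus have total length at least $V_l/2\ge8W_l$, which suffices.

**Step 4: carriers outside the window.** For a plain shape of cardinality $m/2$, dilate by $2$, pack the result, and shrink back. So assume cardinality $m\in(K/2,K]$.

For a plain shape, or a cargo shape outside the window, apply Step 3 with one group for each scale. By Lemma 3(2), $W_l=(\alpha+o(1))V_l$ and $b_1\le2Z/M_1$. The boundary condition follows from $C^D\le M_1/32$ for plain shapes, and from (8) for cargo shapes.

For a host shape, $m/K=16/31+O(M^{-8})$. A reserved block of $b$ units has $b=1$ or $16\mid b$. The part of the shape in that block has length $1$ in the first case, and $16b/31+16/31+o(1)$ in the second. Its carrier needs length $16b/31+o(1)$.

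Give the carrier this part, trimmed inside one vacant unit. The result has at most $b+1\le C^D$ intervals, so it is a plain shape. The remaining set has length at least $q'M'/2$ units and at most $3q'M'$ components. The remaining carriers have frames of at most $1/C$ units, so Step 3 places them.

In every case the free set now has $\tilde O(1)$ components and length $(1+o(1))q(m/K)Z$.

**Step 5: solids outside the window.** All but $\tilde O(1)$ of the free length lies in wholly free blocks of length $2M$. Dyadic blocks of length at most $2M$ can be packed into these whenever their total length permits. The solids other than blockers get default shapes and need total frame length $\tilde O(1)$. For the blockers there are three cases.

If $0.51K<m<0.965K$, every blocker is shorter than half a bin. Give each its default shape. They need total frame length at most $qZ/2$, and at least $(0.51-o(1))qZ$ is available.

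If $m\ge0.965K$, choose $1/12$ of the blockers as in Lemma 3(4). A chosen blocker of length at most $1/2$ needs only half a bin. Group each longer chosen blocker with two unchosen ones in a block of two bins.

In such a group, the two unchosen blockers go at the ends of the block. Each is an interval if it is longer than $1/2$, and has its default shape in the end half-bin otherwise. The chosen blocker is an interval between them, with endpoints at multiples of $2/K$ and with the whole block as its frame. Its shape is plain, of cardinality $m'/2$ for some $m'\in(K/2,0.53K]$. All other blockers get default shapes.

Each chosen blocker saves at least half a bin. The blockers therefore need at most $\frac{23}{24}qZ+O(1)<0.96qZ$, and at least $(0.965-o(1))qZ$ is available.

If $m\le0.51K$, do the same with half-bins. The blockers need less than $0.48qZ$, and at least $(0.5-o(1))qZ$ is available.

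**Step 6: dust.** After Step 2 or Step 5, the free set has length $q_{\rm d}\nu(m)$ cells and at most $K$ components. Apply Step 3 to the dust layers, with the last symbol as a final group. All these frames are shorter than $K^{-18}$ cells, so the boundary condition holds. By (3) and (5),
$$V_l=q_{\rm d}\nu(m)\big((1-\alpha)^{l-1}+O(K^{-20})\big),\qquad W_l=(\alpha+o(1))V_l\quad(l\le D').$$
The other conditions follow from the choice of probabilities.

Every shape in the family now has a packing with the prescribed lengths. These packings are the tables of the required code-tuple. ∎

### G. Proof of Membership in Theorem 2

Put $\mathcal L_0(B)=0$. Let $\mathcal L_{t+1}(B)$ be the minimum of $\sum_s\mu(s)(|f(s)|+\mathcal L_t(B_s))$ over all packings of $B$. Let $I=[0,1)$. We claim that
$$\frac{\mathcal L_R(I)}R\le L_k^*(\mu)\le\frac{\mathcal L_R(I)+k}R.$$

For $F\in\mathscr F_k$, Lemma 1 and stationarity give $\mathcal L_R(I)\le\sum_i\pi_i\mathcal L_R(A_i)\le R\,L(F)$. Conversely, follow minimizing packings for $R$ steps from $I$. At the last step, extend each codeword by one cell of its shape $B_s$, and restart from $I$. By Lemma 1(2), this gives the upper bound.

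Put $Q=k+\lceil\log_2n\rceil+1$. A minimizing packing has no codeword longer than $nQ$. Otherwise, some range $(a,a+Q]$ with $a\ge0$ contains no codeword length, while longer codewords exist. The longer codewords have at most $n$ prefixes of length $a+Q$. In each, replace the bits in positions $a+k+1,\dots,a+Q$ by a $\lceil\log_2n\rceil$-bit index of that prefix.

The changed regions remain disjoint. They stay in the same blocks of depth $a+k$, which lie in $B$ and avoid all the other regions. This shortens codewords, a contradiction.

A depth-first recursion therefore computes $\mathcal L_R(I)$ in space polynomial in the input length, $K$ and $R$. Taking $R=2kK^4$ decides the problem. ∎

### H. Proof of Theorem 3

Take $\chi$ from (F3). For each table $i$, let $\rho(i)$ minimize $\chi$ among the tables of cardinality $|A_i|$, with one fixed choice for each cardinality. Fix a bijection $\theta_i:A_{\rho(i)}\to A_i$ between cells, and let it act on the first $k$ bits of a string.

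The tables of $F'$ are the pairs $(i,\mathbf x)$ with $|f^*_{\rho(i)}(\mathbf x)|<k$. On reading $s$ there are two cases.

- If $|f^*_{\rho(i)}(\mathbf xs)|<k$, output $\lambda$ and move to $(i,\mathbf xs)$.
- Otherwise, output $\theta_i(f^*_{\rho(i)}(\mathbf xs))$ and move to $(\tau^*_{\rho(i)}(\mathbf xs),\lambda)$.

Assign to $(i,\mathbf x)$ the set
$$\theta_i\big(f^*_{\rho(i)}(\mathbf x)A_{\tau^*_{\rho(i)}(\mathbf x)}\big).$$
It is a union of blocks of depth $2k-1$, and it equals $A_i$ when $\mathbf x=\lambda$. Each table of $F'$ packs its set. Lemma 1(2), with $2k$ in place of $k$, shows that $F'$ is extendable and $2k$-bit delay decodable.

For fixed $i$, these sets are non-empty, and any two are disjoint or strictly nested. So there are fewer than $2^{2k}$ of them. There are at most $2^k$ representatives, so at most $n2^{3k}$ indices $i$ can be entered in the second case. Restrict $F'$ to these indices, and then as in (F2). It is now regular and has at most $n2^{5k}$ tables.

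Finally, put $\chi'_{(i,\mathbf x)}=|f^*_{\rho(i)}(\mathbf x)|+\chi_{\tau^*_{\rho(i)}(\mathbf x)}$. Then $\chi'_{(i,\lambda)}=\chi_{\rho(i)}\le\chi_i$. By (F3), every table $e$ of $F'$ satisfies
$$\sum_s\mu(s)\big(|f'_e(s)|+\chi'_{\tau'_e(s)}\big)\le L(F)+\chi'_e.$$
Averaging over the stationary distribution gives $L(F')\le L(F)$. ∎

### I. List of Notation

| Symbol | Meaning |
|---|---|
| $K$, $n$, $H$ | $2^k$, the alphabet size, the entropy |
| $A_i$, $m_i$, $y_{i,s}$ | shape of table $i$, its cardinality, length of the region of $s$ |
| $\mathbb Y$ | possible lengths of regions, in cells |
| $\Psi$, $N$ | relay formula and its size |
| $Z$ | number of bins |
| $M_j$, $r_j$ | magnification and number of carriers of scale $j$ |
| $T_c$, $G$ | size of a full cargo, and its magnified frame length |
| $q$, $q_{\rm s}$, $q_{\rm d}$ | probabilities of non-carriers, solids and dust |
| $m^*$ | cardinality of a tight table |
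| $g$, $J_m$, $\Gamma$, $u$ | quantities defined in Section III-D |

## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, no. 9, 1952.

[2] K. Hashimoto and K. Iwata, "Optimality of Huffman code in the class of 1-bit delay decodable codes," *IEEE J. Sel. Areas Inf. Theory*, 2022; arXiv:2209.08874.

[3] K. Hashimoto and K. Iwata, "Properties of $k$-bit delay decodable codes," *IEICE Trans. Fundamentals*, vol. E107-A, no. 3, 2024; arXiv:2306.07563.

[4] H. Yamamoto, M. Tsuchihashi, and J. Honda, "Almost instantaneous fixed-to-variable length codes," *IEEE Trans. Inf. Theory*, vol. 61, no. 12, 2015.

[5] K. Hashimoto and K. Iwata, "The optimality of AIFV codes in the class of 2-bit delay decodable codes," arXiv:2306.09671.

[6] K. Hashimoto and K. Iwata, "Reduction of sufficient number of code tables of $k$-bit delay decodable codes," arXiv:2409.13287.

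[7] W. Hu, H. Yamamoto, and J. Honda, "Worst-case redundancy of optimal binary AIFV codes and their extended codes," *IEEE Trans. Inf. Theory*, vol. 63, no. 8, 2017.

[8] M. J. Golin and E. Y. Harb, "A polynomial time algorithm for constructing optimal binary AIFV-2 codes," *IEEE Trans. Inf. Theory*, vol. 69, no. 10, 2023.

[9] R. H. Dolatabadi, M. J. Golin, and A. Zamani, "Better algorithms for constructing minimum cost Markov chains and AIFV codes," arXiv:2405.06831.

[10] R. Sugiura, Y. Kamamoto, and T. Moriya, "General form of almost instantaneous fixed-to-variable-length codes," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, 2023.

[11] R. Sugiura, M. Nishino, N. Yasuda, Y. Kamamoto, and T. Moriya, "Optimal construction of $N$-bit-delay almost instantaneous fixed-to-variable-length codes," arXiv:2311.02797.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

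[13] R. A. Hearn and E. D. Demaine, "PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation," *Theoret. Comput. Sci.*, vol. 343, 2005.

[14] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, no. 4, 1992.

[15] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, "Random debaters and the hardness of approximating stochastic functions," *SIAM J. Comput.*, vol. 26, no. 2, 1997.
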